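# The Exact Hölder Threshold for Local ISS of 1-D Semi-linear Parabolic PDEs with Superquadratic Gradient Terms and Dirichlet Boundary Disturbances

Claude

*Autonomous unpublished manuscript*

**Abstract.** De Giorgi iteration gives input-to-state stability (ISS) estimates that involve only the amplitude of a Dirichlet boundary disturbance. This paper determines what must be added to the amplitude when the nonlinearity of a 1-D parabolic equation grows like $\nu|u_x|^\gamma$ with $\gamma>2$. The decisive quantity is the Hölder seminorm in time of the disturbance, of order $(\gamma-2)/(2\gamma-2)$, and we identify its critical value $K_*$ through an ordinary differential equation. If the nonlinearity is bounded by $\nu|u_x|^\gamma+m|u_x|$ and the seminorm by a fixed $K<K_*$, then sufficiently small smooth data give a global solution with an exponential ISS estimate in $L^\infty$-norm. For $u_t=\mu u_{xx}+\nu|u_x|^\gamma$ this remains true at $K=K_*$ and fails for every $K>K_*$. In the latter case, smooth monotone disturbances of arbitrarily small amplitude make the gradient of the solution starting from rest blow up in arbitrarily short time. We bound $K_*$ explicitly from both sides, with asymptotic equality as $\gamma\to2$ and as $\gamma\to\infty$. We also exhibit a globally exponentially stable equation whose gradient blows up under arbitrarily small disturbances.

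## I. Introduction

Input-to-state stability [1] asks that the solutions of a system exist for all time and be bounded by a decaying function of the initial state plus a function of the amplitude of the disturbances. For partial differential equations (PDEs), disturbances in a Dirichlet condition are a delicate case, because moving them into the domain brings their time derivative into the estimate [2]. The derivative has been removed by spectral expansions [3], by monotonicity [4], and by the De Giorgi iteration of Zheng and Zhu [5]. Later developments include maximum principles and generalized Lyapunov functionals [6], [7].

The setting of [5] is the equation $u_t-\mu u_{xx}=g(x,t,u,u_x)$, where $g$ may grow like $|u_x|^\gamma$ with $1\le\gamma<3$. ISS is established there for two equations with $\gamma=1$: a linear one and, for small disturbances, Burgers' equation. The method is proposed for a wider nonlinear class. For $\gamma\le2$, bounded solutions have bounded gradients on finite time intervals [8], so an a priori ISS estimate in $L^\infty$-norm is all that is needed. We ask what survives for $\gamma>2$.

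In this range the gradient of a bounded solution can blow up. Examples go back to Filippov [9], and blow-up is known for large initial data and for large constant boundary values [10]–[12]. For $u_t=u_{xx}+|u_x|^\gamma$, the solution continues as a viscosity solution that may lose its boundary values [13]. Under homogeneous boundary conditions, the rates of blow-up, loss and recovery are analyzed in [14], [15]. The closest result to ours is stationary. Capuzzo Dolcetta, Leoni and Porretta [16] showed that subsolutions of superquadratic elliptic equations are Hölder continuous of order $(\gamma-2)/(\gamma-1)$. They also solved the Dirichlet problem under a smallness condition on that seminorm of the boundary data. We know of no earlier sharp condition on the time variation of the boundary data.

The present work gives such a condition for small data. The exponent is the parabolic counterpart of the one in [16] and is suggested by scaling. We prove that it is optimal and determine the exact constant, including the endpoint for the model equation. Thus, for $\gamma>2$, even local ISS in terms of the amplitude alone is false in general. What fails is the existence of a solution taking the boundary values, while the a priori bound on the state remains valid.

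Both halves of the proof use backward self-similar solutions. Up to the threshold, one extremal profile is a barrier for all admissible disturbances. Above it, a chain of profiles of bounded length forces an arbitrarily large boundary slope within a fixed time.

Section II collects a comparison principle and the properties of the profiles. Section III states the problem and the results. Sections IV and V treat the two sides of the threshold, and Section VI concludes.

## II. Preliminaries

Throughout, $\gamma>2$, $p_+=\max\{p,0\}$, and
$$
b=\frac1{\gamma-1},\qquad \kappa=1-b,\qquad \alpha=\frac\kappa2=\frac{\gamma-2}{2(\gamma-1)},\qquad U(x)=\frac{b^b}{\kappa}x^\kappa .
$$
Then $b\gamma=1+b=2(1-\alpha)$, $U'(x)=(b/x)^b$, and $U''+(U')^\gamma=0$. We write $\|\cdot\|_\infty$ for the maximum norm on $[0,1]$, and
$$
[d]_\alpha=\sup_{s\ne t}\frac{|d(t)-d(s)|}{|t-s|^\alpha}.
$$

### A. Comparison principle

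A function on $[x_0,x_1]\times[t_0,t_1]$ is called *regular* if it is continuous there and of class $C^{2,1}$ on $(x_0,x_1)\times(t_0,t_1]$. The following lemma is standard.

**Lemma 1.** *Let $G:\mathbb R\to\mathbb R$, and let $w,\bar w$ be regular functions with*
$$
w_t-w_{xx}-G(w_x)\le \bar w_t-\bar w_{xx}-G(\bar w_x).
$$
*Suppose that $w\le\bar w$ for $t=t_0$ and for $x=x_1$. On the side $x=x_0$, suppose either that $w\le\bar w$, or that the one-sided derivatives exist and $w_x>\bar w_x$. Then $w\le\bar w$ everywhere.*

*Proof.* Let $\varepsilon>0$. At a maximum of $w-\bar w-\varepsilon t$ off the parabolic boundary, the two $G$-terms coincide, which contradicts the differential inequality. Letting $\varepsilon\to0$, we see that $w-\bar w$ attains its maximum on the parabolic boundary. If $w_x>\bar w_x$ on $x=x_0$, it cannot do so on that side. ∎

### B. Self-similar profiles

For $k>0$ and $v\ge0$, let $W=W_{k,v}$ solve
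$$
W''-\frac y2W'+\alpha W+(W')_+^\gamma=0,\qquad W(0)=k,\quad W'(0)=v. \tag{1}
$$
Set $V=W'$. The solution exists on $[0,\infty)$, because
$$
(\alpha W^2+V^2)'=yV^2-2V_+^{\gamma+1}\le y(\alpha W^2+V^2). \tag{2}
$$
Equation (1) says that
$$
S[W](x,t)=(-t)^\alpha W\big(x/\sqrt{-t}\big),\qquad x\ge0,\ t<0,
$$
solves $S_t=S_{xx}+(S_x)_+^\gamma$. We call a profile *increasing* if $V>0$ on $[0,\infty)$, and define
$$
k_\gamma=\sup\{k>0:\ W_{k,v}\text{ is increasing for some }v\}. \tag{3}
$$

Put $Z=\alpha W-\frac y2V$ and $E(y)=\exp\int_0^y\big(\gamma V_+^{\gamma-1}(s)-\frac s2\big)\,ds$. From (1) and its derivative,
$$
V'=-V_+^\gamma-Z,\qquad Z'=-\frac b2V-\frac y2V', \tag{4}
$$
$$
(EV')'=\frac b2EV,\qquad (EZ')'=(1-\alpha)EZ. \tag{5}
$$
We also use the following fact, obtained by integrating $(\varphi^{1-\gamma})'\ge1/b$:
$$
\varphi>0\ \text{ and }\ \varphi'\le-\varphi^\gamma\ \text{ on }[0,y]\quad\Longrightarrow\quad \varphi(y)\le U'(y). \tag{6}
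$$

**Lemma 2.** *(i) Let $\varphi$ be one of $\pm V,\pm Z$. If $\varphi(y_0)$ and $\varphi'(y_0)$ are nonnegative and not both zero, then $\varphi>0$ and $\varphi'>0$ on $(y_0,\infty)$.*

*(ii) If $V$ has a first zero $y_0\ge0$, then $V'\le-\alpha k$ on $[y_0,\infty)$.*

*Proof.* By (5), $E\varphi'$ increases as long as $\varphi>0$, which gives (i). In (ii), $W(y_0)\ge k$, so $V'(y_0)=-\alpha W(y_0)\le-\alpha k$. By (i), $V$ and $V'$ are negative beyond $y_0$. Hence $V''=\frac y2V'+\frac b2V<0$ there. ∎

**Lemma 3.** *Given $0<k_1\le k_2$, there are $\bar v$ and $\bar y$ such that $W_{k,v}'$ has a zero in $[0,\bar y]$ whenever $k\in[k_1,k_2]$ and $v\ge\bar v$.*

*Proof.* Define $y_1$ by $y_1U'(y_1)=\alpha k_1$. We may assume that $V>0$ on $[0,y_1]$. As long as $Z\ge0$ in this interval, (4) and (6) give $V\le U'$, and hence
$$
Z\ge\alpha k_1-\tfrac12yU'(y)\ge\alpha k_1/2 .
$$
By continuity, both bounds hold on all of $(0,y_1]$.

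Suppose that $Z'<0$ on $[0,y_1]$. Then $Z\le\alpha k_2$ and $0<-V'\le V^\gamma+\alpha k_2$ there. It follows that $\gamma V^{\gamma-1}\ge-\big(\log(V^\gamma+\alpha k_2)\big)'$, so
$$
E(y)\ge\frac{e^{-y^2/4}\,v^\gamma}{U'(y)^\gamma+\alpha k_2}.
$$
By (4) and (5), there is $c=c(\gamma,k_1,k_2)>0$ with
$$
E(y_1)Z'(y_1)=-\frac{bv}2+(1-\alpha)\int_0^{y_1}EZ\,dy\ge-\frac{bv}2+cv^\gamma .
$$
For large $v$ this is positive, a contradiction.

Thus, for large $v$, $Z'\ge0$ at some point of $[0,y_1]$. Lemma 2(i) gives $Z\ge\alpha k_1/2$ on $[0,\infty)$. By (4), $V$ vanishes before $y$ reaches $\int_0^\infty(p^\gamma+\alpha k_1/2)^{-1}dp$. ∎

**Lemma 4.** *We have $0<k_\gamma<\infty$, and the supremum in (3) is attained by an increasing concave profile $W_*$. The function $y^bW_*'(y)$ is increasing. The function $y^{-\kappa}W_*(y)$ decreases to a limit $\ell$, and*
$$
0<\ell<U(1).
$$

*Proof.* *Positivity.* As $\varepsilon\to0$, the function $\varepsilon^{-1}W_{\varepsilon^2,\varepsilon}$ converges locally in $C^2$ to the solution of
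$$
w''=\tfrac y2w'-\alpha w,\qquad w(0)=0,\quad w'(0)=1 .
$$
Since $w''(0)=0$ and $w'''(0)=b/2$, there is $y_0>0$ with $w'>0$ on $[0,y_0]$ and $w''(y_0)>0$. By Lemma 2(i), $W_{\varepsilon^2,\varepsilon}$ is increasing for small $\varepsilon$.

*Finiteness.* On $[0,2]$, an increasing profile satisfies
$$
V'\le V-V^\gamma-\alpha k\le-\tfrac12V^\gamma-(\alpha k-2).
$$
If $\alpha k>2$, this forces $2\le\int_0^\infty(\frac12p^\gamma+\alpha k-2)^{-1}dp$, which bounds $k$.

*Attainment and concavity.* By Lemma 3, the initial slopes along a maximizing sequence are bounded. A subsequence converges to a profile $W_*=W_{k_\gamma,v}$ with $V\ge0$, and Lemma 2(ii) gives $V>0$.

Suppose that $V'(y_0)>0$ for some $y_0$. For $k$ slightly larger than $k_\gamma$, the profile $W_{k,v}$ still has $V>0$ on $[0,y_0]$ and $V'(y_0)>0$. It is then increasing by Lemma 2(i), contrary to (3). So $W_*$ is concave. From now on $V$ and $Z$ refer to $W_*$.

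*Signs of $Z$ and $Z'$.* We have $Z(0)>0$. At a first zero of $Z$ we would have $Z'<0$, by uniqueness for the linear equation in (5). Lemma 2(i) would then give $Z\le-c<0$ for large $y$. Since $V'\le0$, (4) gives $-Z\le V^\gamma\le v^\gamma$. Thus $Z$ would be bounded below, and $V$ would decrease to some $V_\infty>0$. But then $Z/y\to(\alpha-\frac12)V_\infty<0$, a contradiction. Hence $Z>0$.

Also $Z'<0$. Otherwise Lemma 2(i) and (4) would give $V'\le-c<0$ for large $y$, contradicting $V>0$. Consequently
$$
(y^bV)'=-2y^{b-1}Z'>0,\qquad (y^{-\kappa}W_*)'=-2y^{-\kappa-1}Z<0 .
$$
By (6), $V\le U'$. So $y^bV$ increases to a limit in $(0,b^b]$, and this limit equals $\kappa\ell$.

*Strictness.* Let $Q=-Z'/Z>0$ and $q(y)=y/2-\gamma b/y$. From (5) and $V^{\gamma-1}\le b/y$,
$$
Q'\ge Q^2+qQ-(1-\alpha).
$$
The function $q$ is increasing. If $qQ>1-\alpha$ at some point, this inequality persists and $Q'>Q^2$ from there on. Then $Q$ blows up at a finite $y$, which is impossible because $Z>0$. So for large $y$,
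$$
Q\le\frac{1-\alpha}{q}=\frac{1+b}{y}+O(y^{-3}).
$$
Integration gives $Z\ge c_1y^{-1-b}\ge c_2V^\gamma$ for large $y$, with $c_1,c_2>0$. By (4), $(V^{1-\gamma})'\ge(1+c_2)/b$ for large $y$. Therefore $\kappa\ell\le b^b(1+c_2)^{-b}<b^b$. ∎

## III. Problem Formulation and Main Results

### A. Problem formulation and local well-posedness

For $\mu>0$, consider
$$
\begin{aligned}
&u_t-\mu u_{xx}=g(x,t,u,u_x)+f(x,t),\qquad 0<x<1,\ t>0,\\
&u(0,t)=0,\qquad u(1,t)=d(t),\qquad u(x,0)=u_0(x).
\end{aligned}\tag{7}
$$
We always assume that $g$ and $f$ are $C^1$ on their closed domains, that $d\in C^2(\mathbb R_{\ge0})$, and that $u_0\in C^1([0,1])$ with $u_0(0)=0$ and $u_0(1)=d(0)$. After subtraction of $xd(t)$, the local theory of semi-linear equations [17, Ch. 7], [18] gives the following.

**Proposition 5.** *Problem (7) has a unique maximal classical solution, with $u$ and $u_x$ continuous on $[0,1]\times[0,T_{\max})$ and $u$ of class $C^{2,1}$ for $t>0$. If $T_{\max}<\infty$, then $\|u(\cdot,t)\|_\infty+\|u_x(\cdot,t)\|_\infty$ is unbounded on $[0,T_{\max})$.*

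For constants $\nu>0$ and $m\ge0$ we use two conditions, each imposed for all $x,t,p$ and all $|u|\le1$:
$$
|g(x,t,u,p)|\le\nu|p|^\gamma+m|p|, \tag{8}
$$
$$
\big|g(x,t,u,p)-\nu|p|^\gamma\big|\le m|p|. \tag{9}
$$
Condition (9) implies (8). The term $m|p|$ allows for a linear transport term and for the Burgers term $uu_x$.

### B. Main results

**Definition 1.** System (7) is *locally exponentially ISS (locally EISS) at level $K$* if there are $\delta,\lambda,C>0$ with the following property. Whenever
$$
\max\{\|u_0'\|_\infty,\ \sup|d|,\ \sup|f|\}\le\delta\qquad\text{and}\qquad[d]_\alpha\le K,
$$
we have $T_{\max}=\infty$ and, for all $t\ge0$,
$$
\|u(\cdot,t)\|_\infty\le Ce^{-\lambda t}\|u_0\|_\infty+\max_{[0,t]}|d|+C\max_{[0,1]\times[0,t]}|f| . \tag{10}
$$

The level $K=\infty$ is the usual local notion, in which only the amplitude of $d$ is restricted. The critical level is
$$
K_*=\mu^{1-\alpha}\nu^{-b}\,k_\gamma .
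$$

**Theorem 6.** *Assume (8).*

*(i) System (7) is locally EISS at every level $K<K_*$.*

*(ii) If $m=0$ and only $f\equiv0$ is admitted, it is also locally EISS at level $K_*$.*

*The constants depend only on $\gamma,\mu,\nu,m$ and $K$.*

**Theorem 7.** *Assume (9), and let $u_0=0$, $f=0$ and $K>K_*$. There is a nonincreasing $D\in C^\infty(\mathbb R)$ with $[D]_\alpha\le K$, equal to $0$ on $(-\infty,0]$ and to $-K$ on $[2,\infty)$, such that the following holds for all sufficiently small $\tau>0$. For the disturbance*
$$
d_\tau(t)=\tau^\alpha D(t/\tau),\qquad\text{which satisfies}\quad |d_\tau|\le K\tau^\alpha,\quad [d_\tau]_\alpha\le K,
$$
*problem (7) has no regular solution on $[0,1]\times[0,\tau]$.*

*In particular $T_{\max}\le\tau$, and the classical solution has unbounded gradient although $|u|\le K\tau^\alpha$. Hence (7) is not locally EISS at level $K$.*

Together, these theorems show that $u_t=\mu u_{xx}+\nu|u_x|^\gamma$ is locally EISS at level $K$ **if and only if $K\le K_*$**. The next theorem locates the constant.

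**Theorem 8.** *For $0<\sigma<1$, let $h_\sigma=2^\sigma\sqrt\pi\big/\Gamma\big(\frac{1-\sigma}2\big)$. Then*
$$
\sup_{\kappa<\sigma<1}\frac{(\sigma-\kappa)^b}{\kappa}\,h_\sigma^{\kappa/\sigma}\ \le\ k_\gamma\ <\ \frac{b^b}{\kappa}\,h_\kappa .
$$
*Consequently $(\gamma-2)k_\gamma\to1$ as $\gamma\downarrow2$, and $\gamma k_\gamma\to\sqrt\pi$ as $\gamma\to\infty$.*

Global stability of the undisturbed system does not prevent the breakdown.

**Theorem 9.** *Let $g=-\nu u|u_x|^\gamma$ and $f=0$.*

*(i) For all $u_0$ and $d$, and all $t<T_{\max}$,*
$$
\|u(\cdot,t)\|_\infty\le2e^{-\mu t}\|u_0\|_\infty+\max_{[0,t]}|d| .
$$
*If $d=0$, then $T_{\max}=\infty$ for every $u_0$.*

*(ii) For every $\delta>0$ and $\alpha'\in(0,\alpha)$, there is a smooth $d$ with $\sup|d|+[d]_{\alpha'}\le\delta$ for which the solution with $u_0=0$ has $T_{\max}<\infty$.*

*Remark 1.* For $\alpha'<\alpha$ we have $[d_\tau]_{\alpha'}\to0$ as $\tau\to0$. So under (9), with the other data small, smallness of $d$ in $C^{\alpha'}$ guarantees global existence exactly when $\alpha'\ge\alpha$. In terms of the derivative, Hölder's inequality gives $[d]_\alpha\le\|d'\|_{L^{2-2/\gamma}}$, whereas $\|d_\tau'\|_{L^q}\to0$ for every $1\le q<2-2/\gamma$.

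*Remark 2.* For $2<\gamma<3$, both $\nu|u_x|^\gamma$ and $-\nu u|u_x|^\gamma$ satisfy the structural conditions of [5, Sec. III-A]. In that range the existence statement given there can only be understood locally in time, even for data of arbitrarily small amplitude. The ISS theorems of [5] concern $\gamma=1$ and are not affected by this observation.

In the proofs of Theorems 6 and 7 we take $\mu=\nu=1$, so that $K_*=k_\gamma$. The general case reduces to this one through $\tilde u(x,t)=(\nu/\mu)^bu(x,t/\mu)$, which multiplies $[d]_\alpha$ by $\nu^b\mu^{\alpha-1}$. The range $|u|\le1$ in (8) and (9) becomes another fixed neighborhood of zero. Its size affects only how small $\delta$ and $\tau$ must be, so we keep writing $|u|\le1$.

## IV. ISS Properties up to the Threshold

### A. A gradient estimate

Let $W_*$ and $\ell$ be as in Lemma 4. Fix $\theta$ with $\ell/U(1)<\theta<1$, and then $r>0$ with
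$$
3r\le\min\{\ell,k_\gamma\},\qquad r\le W_*'(1),\qquad r\le\theta U'(2),\qquad r<(\theta-\theta^\gamma)U'(2)^\gamma .
$$

**Proposition 10.** *Let $L\ge1$ and $0\le F\le r$. Let $u$ be regular on $[0,L]\times[0,T]$, with*
$$
|u_t-u_{xx}|\le|u_x|^\gamma+F,\qquad |u|\le r,
$$
*and let $u(\cdot,0)$ have Lipschitz constant at most $r$. Suppose that each boundary value, $e=u(0,\cdot)$ and $e=u(L,\cdot)$, is $C^1$ with $|e'|\le M$ and*
$$
|e(t)-e(s)|+F|t-s|\le k_\gamma|t-s|^\alpha\qquad\text{for }|t-s|\le1. \tag{11}
$$
*Then $|u_x|\le C_\gamma(1+M)^{1/\gamma}$, where $C_\gamma$ depends only on $\gamma$.*

*Proof.* The hypotheses are invariant under $u\mapsto-u$ and $x\mapsto L-x$. In Steps 1 and 2 it therefore suffices to prove upper bounds near $x=0$. Let $e=u(0,\cdot)$.

*Step 1: a Hölder bound at the boundary.* Fix $t_1\in(0,T]$ and put $t_0=(t_1-1)_+$. On $[0,1]\times[t_0,t_1)$ define
$$
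\bar u(x,t)=e(t_1)+S[W_*](x,t-t_1)-F(t_1-t).
$$
Then $\bar u_t-\bar u_{xx}=|\bar u_x|^\gamma+F$. We check that $\bar u\ge u$ on the parabolic boundary.

- At $x=0$, this follows from (11).
- At $x=1$, the bound $S[W_*]\ge\ell x^\kappa$ gives $\bar u\ge\ell-2r\ge r$.
- At $t=t_0$, if $t_1\ge1$, we have $\bar u\ge k_\gamma-2r\ge r$.
- At $t=t_0=0$, if $t_1<1$, Lemma 4 gives
$$
\bar u_x(x,0)\ge t_1^{-b/2}W_*'(t_1^{-1/2})\ge W_*'(1)\ge r .
$$
Hence $\bar u(x,0)\ge e(0)+rx\ge u(x,0)$.

Lemma 1 gives $u\le\bar u$. Letting $t\uparrow t_1$ and using the symmetry, we obtain
$$
|u(x,t)-e(t)|\le\ell x^\kappa,\qquad 0\le x\le1,\quad 0\le t\le T. \tag{12}
$$

*Step 2: a Lipschitz bound at the boundary.* Let $\rho$ be the largest number in $(0,1]$ with $(\theta-\theta^\gamma)U'(2\rho)^\gamma\ge M+F$. Set
$$
\eta=\rho\Big(1-\frac{\ell}{\theta U(1)}\Big)^{1/\kappa},\qquad \Phi(x)=\theta\big(U(x+\eta)-U(\eta)\big).
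$$
For $x\ge\rho$ we have $\Phi(x)\ge\theta U(1)(x^\kappa-\eta^\kappa)\ge\ell x^\kappa$. On $[0,1]$ we have $\Phi'\ge r$ and
$$
-\Phi''-(\Phi')^\gamma=(\theta-\theta^\gamma)U'(x+\eta)^\gamma>F. \tag{13}
$$
On $[0,\rho]$ the quantity in (13) is at least $M+F$, so $e(t)+\Phi(x)$ is a supersolution there. It dominates $u$ at $x=0$, at $t=0$ and, by (12), at $x=\rho$. Lemma 1 on $[0,\rho]$ and (12) on $[\rho,1]$ give
$$
|u(x,t)-e(t)|\le\Phi(x),\qquad 0\le x\le1. \tag{14}
$$

*Step 3: the interior.* We double the space variable, following Kruzhkov [19]. Let
$$
\Psi(x,z,t)=u(x,t)-u(z,t)-\Phi(x-z),\qquad 0\le z\le x\le L,\quad x-z\le1 .
$$
Clearly $\Psi\le0$ for $x=z$ and for $t=0$. The same holds for $z=0$ and for $x=L$, by (14) and its mirror image. It holds for $x-z=1$ because $\Phi(1)\ge\ell\ge2r$.

At a positive maximum of $\Psi$ we would therefore have
$$
u_x(x,t)=u_x(z,t)=\Phi',\qquad u_{xx}(x,t)\le\Phi'',\qquad -u_{xx}(z,t)\le\Phi''.
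$$
These give $0\le\Psi_t\le2\big(\Phi''+(\Phi')^\gamma+F\big)$, contradicting (13). So $\Psi\le0$, and the same holds with $-u$ in place of $u$. Hence $|u_x|\le\Phi'(0)=\theta U'(\eta)$. By the choice of $\rho$ and $\eta$, this is at most $C_\gamma(1+M)^{1/\gamma}$. ∎

### B. Proof of Theorem 6

*The a priori estimate.* Put
$$
G(p)=|p|^\gamma+m|p|,\qquad \beta=m+2,\qquad \phi(x)=2-e^{-\beta x},\qquad 2\lambda=\beta e^{-\beta}.
$$
For $0\le A\le1/\beta$ we have $G(A\phi')\le(m+1)A\phi'$, and hence
$$
-A\phi''-G(A\phi')\ge A\phi'\ge2\lambda A .
$$
Let $T<T_{\max}$ be such that $|u|\le1$ up to time $T$. Let $\bar d$ and $\bar f$ be the maxima of $|d|$ and $|f|$ up to that time. For small $\delta$, the function
$$
\bar u=\bar d+\Big(\|u_0\|_\infty e^{-\lambda t}+\frac{\bar f}{2\lambda}\Big)\phi(x)
$$
satisfies $\bar u_t-\bar u_{xx}-G(\bar u_x)\ge\bar f$. It dominates $\pm u$ on the parabolic boundary, so Lemma 1 gives
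$$
\|u(\cdot,T)\|_\infty\le2e^{-\lambda T}\|u_0\|_\infty+\bar d+\bar f/\lambda\le(3+1/\lambda)\delta. \tag{15}
$$
Take $\delta$ so small that the right-hand side is less than $1$. By continuity, (15) then holds for all $T<T_{\max}$. It remains to prove that $T_{\max}=\infty$.

*Global existence in case (i).* Choose $a>1$ with $aK<k_\gamma$, and then $C_1$ with $G(p)\le a^{\gamma-1}|p|^\gamma+C_1$. For $R\in(0,1]$, the function $\tilde u(x,t)=aR^{-\kappa}u(Rx,R^2t)$ is defined for $0\le x\le1/R$ and satisfies
$$
|\tilde u_t-\tilde u_{xx}|\le|\tilde u_x|^\gamma+F,\qquad F=aR^{1+b}(C_1+1).
$$
Its boundary values have $\alpha$-seminorm at most $aK$. Fix $R$ so that $F\le\min\{r,\,k_\gamma-aK\}$, which gives (11). Then reduce $\delta$ so that $|\tilde u|\le r$, by (15), and $|\tilde u_x(\cdot,0)|\le r$.

If $T_{\max}$ were finite, $d'$ would be bounded on $[0,T_{\max}]$. Proposition 10 would then bound $u_x$ on $[0,T_{\max})$, contradicting Proposition 5.

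*Global existence in case (ii).* The same argument applies with $a=R=1$ and $F=0$. ∎

## V. Loss of ISS above the Threshold

### A. A local obstruction

The proof of the next result is a time-dependent variant of Serrin's sweeping argument. Adding a positive constant to $S[W]$ gives another solution, and in self-similar variables this constant grows as $t\uparrow0$. We use this growth to pass from each profile to a nearby one.

**Proposition 11.** *Let $K>k_\gamma$. There are $X>0$, $\varepsilon>0$ and $t_*\in(-1,0)$ such that no regular function $w\ge0$ on $[0,X]\times[-1,t_*]$ satisfies*
$$
w_t\ge w_{xx}+(w_x)_+^\gamma,\qquad w(x,-1)\ge K-\varepsilon,\qquad |w(0,t)-K(-t)^\alpha|\le\varepsilon. \tag{16}
$$

*Proof.* Put $\eta=(K-k_\gamma)/4$ and $k=K-3\eta>k_\gamma$. Write $W_v=W_{k,v}$ for $v\ge0$.

*Step 1: compactness of the profiles.* By (3), each $W_v'$ has a first zero $y(v)$. By Lemma 2(ii), $W_v'$ is negative beyond it, so continuous dependence shows that $y(v)$ is locally bounded. Together with Lemma 3, this gives a number $Y_1$ with $y(v)\le Y_1$ for all $v\ge0$.

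On $[0,y(v))$ we have $V'\le\frac y2V-V^\gamma$. Thus (6) applies to $e^{-y^2/4}V$ and gives $V\le e^{Y_1^2/4}U'$ there. In particular $W_v(y(v))\le C$, with $C$ independent of $v$. By Lemma 2(ii),
$$
W_v(y)\le C-\tfrac12\alpha k(y-Y_1)^2\qquad\text{for }y\ge Y_1 .
$$
So there is $Y\ge1$ such that
$$
W_v(y)\le-\eta y^\kappa\qquad\text{for all }y\ge Y,\ v\ge0. \tag{17}
$$
Using (2) beyond $y(v)$, we also get $|W_v'(y)|\le C'y^{-b}$ on $(0,Y]$, uniformly in $v$. Since $b<1$, the family $\mathcal F=\{W_v:v\ge0\}$ is precompact in $C([0,Y])$. It is connected, being a continuous image of $[0,\infty)$.

Cover $\mathcal F$ by finitely many nonempty relatively open sets of diameter at most $\eta$, say $n$ of them. Their intersection graph is connected. Hence for every $v\ge0$ there are $v_0=0,v_1,\dots,v_n=v$, with repetitions allowed, such that
$$
|W_{v_{j+1}}-W_{v_j}|\le\eta\quad\text{on }[0,Y]. \tag{18}
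$$
The length $n$ of the chain does not depend on $v$.

*Step 2: the constants.* For $0\le j\le n$ set
$$
t_j=-2^{-j/\alpha},\qquad x_j=Y\sqrt{-t_j},\qquad c_j=2^{-j}\eta .
$$
Take $X=Y+1$ and $\varepsilon=c_n/6$, and define $t_*\in(t_n,0)$ by $K(-t_*)^\alpha=c_n/3$.

Suppose that $w$ as in the statement exists. Replace it by $w(\cdot+\xi,\cdot)$ with a small $\xi>0$. By uniform continuity, (16) now holds on $[0,Y]$ with $2\varepsilon$ in place of $\varepsilon$. Moreover $w_x(0,t)$ is bounded on $[t_n,t_*]$. Choose $v>0$ larger than this bound, and a chain (18) ending at $v$.

Put $S_j=S[W_{v_j}]+c_j$, which solves $S_t=S_{xx}+(S_x)_+^\gamma$. By (17),
$$
S_j(x_j,t)\le-\eta x_j^\kappa+c_j\le0\le w(x_j,t),\qquad t_j\le t\le t_*. \tag{19}
$$

*Step 3: sweeping.* We claim that for $0\le j\le n$,
$$
S_j(x,t_j)\le w(x,t_j),\qquad 0\le x\le x_j. \tag{20}
$$
For $j=0$, Lemma 2(ii) gives $W_0\le k$, so $S_0(x,-1)\le k+\eta\le K-2\varepsilon$.

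Assume (20) for some $j<n$. For $t\in[t_j,t_{j+1}]$ we have $(-t)^\alpha\ge2^{-j-1}$, and therefore
$$
S_j(0,t)\le(k+2\eta)(-t)^\alpha\le K(-t)^\alpha-c_n\le w(0,t).
$$
With (19), Lemma 1 gives $S_j\le w$ on $[0,x_j]\times[t_j,t_{j+1}]$. For $y=x/\sqrt{-t_{j+1}}\in[0,Y]$, it follows from (18) that
$$
w(x,t_{j+1})\ge2^{-j-1}\big(W_{v_j}(y)+2\eta\big)\ge2^{-j-1}\big(W_{v_{j+1}}(y)+\eta\big)=S_{j+1}(x,t_{j+1}).
$$
This proves (20).

*Step 4: the contradiction.* For $t\in[t_n,t_*]$,
$$
\partial_xS_n(0,t)=v(-t)^{-b/2}\ge v>w_x(0,t).
$$
By (19) and (20), the second alternative of Lemma 1 applies on $[0,x_n]\times[t_n,t_*]$. It gives $w(0,t_*)\ge S_n(0,t_*)\ge c_n$. However, $w(0,t_*)\le K(-t_*)^\alpha+2\varepsilon=2c_n/3$. ∎

### B. Construction of the disturbance (Theorem 7)

Choose $a\in(0,1)$ with $aK>k_\gamma$. By (9), there is $C_1\ge0$ such that $g\ge a^{\gamma-1}|p|^\gamma-C_1$ for $|u|\le1$. Let $X,\varepsilon,t_*$ be given by Proposition 11 for the level $aK$. Set
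$$
D_0(t)=K\min\{1,(1-t)_+\}^\alpha-K .
$$
This function is nonincreasing, and $[D_0]_\alpha\le K$. Let $D$ be its convolution with a nonnegative mollifier supported in $(0,\xi)$, where $\xi\le1$ and $K\xi^\alpha\le\varepsilon/2$. Then $D$ has the properties listed in the theorem, and $|D-D_0|\le\varepsilon/2$.

Let $\tau$ be so small that
$$
K\tau^\alpha<1,\qquad X\sqrt\tau\le1,\qquad C_1\tau^{1-\alpha}\le\varepsilon/2 .
$$
By (8), comparison with constants and continuity, every regular solution with $d=d_\tau$ satisfies $-K\tau^\alpha\le u\le0$. Suppose that one exists up to time $\tau$. On $[0,X]\times[-1,t_*]$ define
$$
w(x,t)=a\tau^{-\alpha}u\big(1-\sqrt\tau\,x,\ \tau(t+1)\big)+aK+aC_1\tau^{1-\alpha}(t+1).
$$
Then $w\ge0$, $w(x,-1)=aK$, and $|w(0,t)-aK(-t)^\alpha|\le\varepsilon$. Since $|w_x|=a\tau^{b/2}|u_x|$ and $b\gamma/2=1-\alpha$,
$$
w_t-w_{xx}=a\tau^{1-\alpha}(g+C_1)\ge a^\gamma\tau^{1-\alpha}|u_x|^\gamma=|w_x|^\gamma .
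$$
This contradicts Proposition 11. Hence no regular solution exists up to time $\tau$, and $T_{\max}\le\tau$. The classical solution is bounded, so its gradient is unbounded by Proposition 5. ∎

### C. Bounds on the critical constant (Theorem 8)

For $0<\sigma<1$, $x\ge0$ and $t\le0$, let
$$
H_\sigma(x,t)=\frac{h_\sigma}{\sqrt\pi}\int_0^\infty\Big(\frac{x^2}{4z}-t\Big)^{\sigma/2}z^{-1/2}e^{-z}\,dz .
$$
This is the Poisson integral, for the heat equation on the half-line, of the boundary value $h_\sigma(-t)^{\sigma/2}$. It is increasing in $x$ and parabolically homogeneous of degree $\sigma$, and $H_\sigma(x,0)=x^\sigma$. Its profile at $t=-1$ solves a linear ODE with smooth coefficients, so $H_\sigma$ is smooth up to $x=0$ for $t<0$.

*Upper bound.* The function $S[W_*]$ is a nonnegative supersolution of the heat equation. It therefore dominates the Poisson integral of its boundary value: cut the boundary value off for very negative times, apply the maximum principle, and pass to the limit. Thus $S[W_*]\ge(k_\gamma/h_\kappa)H_\kappa$. Letting $t\uparrow0$ gives $k_\gamma\le\ell h_\kappa<U(1)h_\kappa$.

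*Lower bound.* Let $\kappa<\sigma<1$ and $P=H_\sigma^{1/\sigma}$. Then $P_t-P_{xx}=-(1-\sigma)P_x^2/P$. The profile $\psi=P(\cdot,-1)$ is positive and increasing, $\psi(y)/y\to1$ as $y\to\infty$, and
$$
\psi''=\frac{y\psi'-\psi}{2}+(1-\sigma)\frac{(\psi')^2}{\psi}.
$$
Differentiating,
$$
\psi'''=\Big(\frac y2+2(1-\sigma)\frac{\psi'}\psi\Big)\psi''-(1-\sigma)\frac{(\psi')^3}{\psi^2}.
$$
If $\psi''$ were negative at some point, it would be nonincreasing from there on, and $\psi'$ would become negative. So $\psi$ is convex, and hence $0\le P_x\le1$.

Let $w=AP^\kappa$ with $A=(\sigma-\kappa)^b/\kappa$. Then
$$
w_t-w_{xx}=A\kappa(\sigma-\kappa)P^{\kappa-2}P_x^2\ \ge\ (A\kappa)^\gamma P^{\kappa-2}P_x^\gamma=w_x^\gamma .
$$
With $K=Ah_\sigma^{\kappa/\sigma}$, we also have $w(0,t)=K(-t)^\alpha$ and $w(x,-1)\ge K$. Proposition 11 forces $K\le k_\gamma$.

*Asymptotics.* As $\gamma\downarrow2$, we have $\kappa\sim\gamma-2$, $b\to1$ and $h_\kappa\to1$. The two bounds place all limit points of $\kappa k_\gamma$ in $[\sigma,1]$, for every $\sigma<1$.

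As $\gamma\to\infty$, use $h_\sigma\sim\sqrt\pi(1-\sigma)$ for $\sigma\uparrow1$, and take $\sigma=1-sb$ with $s\in(0,1)$ fixed. All limit points of $k_\gamma/b$ then lie in $[s\sqrt\pi,\sqrt\pi]$. Let $s\uparrow1$. ∎

### D. A globally stable example (Theorem 9)

*Proof of (i).* The nonlinearity has the sign of $-u$. Let $\bar u\ge0$ satisfy $\bar u_t\ge\mu\bar u_{xx}$ and dominate $|u|$ on the parabolic boundary. Then $\pm u-\bar u-\varepsilon t$ has no positive maximum, so $|u|\le\bar u$. The estimate follows by taking, on $[0,T]$,
$$
\bar u=\max_{[0,T]}|d|+\|u_0\|_\infty e^{-\mu t}\,\frac{\cos x}{\cos1}.
$$

If $d=0$, we may also take $\bar u=C\sin\pi x$ with $C=\|u_0'\|_\infty/2$. For $\xi\in(0,1)$, the difference $z=u(\cdot+\xi,\cdot)-u$ on $[0,1-\xi]$ then satisfies $|z|\le\pi C\xi$ on the parabolic boundary. At a positive maximum of $\pm z-\varepsilon t$ off that boundary, the two gradients agree. Since $g$ is nonincreasing in $u$, such a maximum is impossible. Thus $|u_x|\le\pi C$, and $T_{\max}=\infty$.

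*Proof of (ii).* After rescaling $t$ and $u$, we may take $\mu=\nu=1$. Then (8) holds with $m=0$. Let $\chi$ be smooth and nonincreasing, with $\chi(0)=0$ and $\chi=-1$ on $[1,\infty)$. For small $\delta_0\in(0,\frac12)$, Theorem 6 gives a global solution with $u_0=0$ and $d=\delta_0\chi$. Let $N=\|u_x(\cdot,1)\|_\infty$, so that $N\ge\delta_0$.

Put $a=(\delta_0/2)^b$ and $K=2k_\gamma/a$. Construct $X,\varepsilon,t_*$ and $D$ for these values as in Section V-B, and use the disturbance
$$
d(t)=\delta_0\chi(t)+\tau^\alpha D\big((t-1)/\tau\big).
$$
The solution up to time $1$ is unchanged. Choosing first $\delta_0$ and then $\tau$ small makes $\sup|d|+[d]_{\alpha'}\le\delta$.

Suppose that $T_{\max}=\infty$. For small $\tau$, comparison with constants gives $-1<-\delta_0-K\tau^\alpha\le u\le0$, so $g\le|u_x|^\gamma$. By Lemma 1,
$$
u(1-x,t)\le-\delta_0+Nx+N^\gamma(t-1)\qquad\text{for }t\ge1 .
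$$
Hence, for small $\tau$, we have $u\le-\delta_0/2$ and $g\ge a^{\gamma-1}|u_x|^\gamma$ on $[1-X\sqrt\tau,1]\times[1,1+\tau]$. The function
$$
w(x,t)=a\tau^{-\alpha}\Big(u\big(1-\sqrt\tau\,x,\ 1+\tau(t+1)\big)+\delta_0\Big)+aK
$$
is nonnegative on $[0,X]\times[-1,t_*]$ and satisfies
$$
w_t-w_{xx}\ge|w_x|^\gamma,\qquad w(x,-1)\ge aK-NX\tau^{b/2},\qquad |w(0,t)-aK(-t)^\alpha|\le\varepsilon .
$$
For small $\tau$ this contradicts Proposition 11 at the level $aK=2k_\gamma$. ∎

*Remark 3.* In this example $g\,(u-k)_+\le0$ for every $k\ge0$, so the nonlinear term can be discarded in the truncated energy inequalities of [5]. The De Giorgi bound therefore holds for as long as the solution exists, but it does not ensure that the solution continues to exist.

## VI. Concluding Remarks

Quadratic growth in the gradient is the limit, among power laws, for ISS results that restrict only the amplitude of a Dirichlet disturbance and cover a whole growth class. For growth $\nu|u_x|^\gamma$ with $\gamma>2$, local ISS holds throughout the class (8) at every Hölder level below $K_*$, and it fails throughout the subclass (9) at every level above $K_*$. For the model equation without in-domain disturbance, the level $K_*$ itself is admissible. The positive results are necessarily local, since large data cause gradient blow-up even with constant boundary values [10]–[12].

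We have not settled the endpoint $K=K_*$ in the presence of lower-order terms or in-domain disturbances. It would also be of interest to find the exact constant on multidimensional domains, where the disturbance can vary along the boundary as well as in time.
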